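\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.4in]{geometry}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of the Length Expansion for Back Transformed Confidence Intervals in Small Area Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An empirical Bayes (EB) confidence interval that is shorter than the direct interval on a variance stabilized scale may lose this advantage on the original scale. Hirose, Ghosh and Oka (2025) expanded the difference of the two back transformed lengths by a long third-order calculation. We give a short proof of their theorem. Apart from a scale factor, their formula is exact when the back transformation is quadratic, and the error of a quadratic approximation is controlled by the mean value theorem. No further assumption is needed. As complements, we give both lengths in closed form for quadratic variance functions, and derive the bias and mean squared error (MSE) properties of the EB estimator from one linearization.
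\end{abstract}

{\it Keywords:} Central difference, Confidence interval, Empirical Bayes estimation, Fay--Herriot model, Variance stabilizing transformation.

\section{Introduction}

Survey estimates for small domains are commonly improved by pooling information through a model. The standard choice for area-level data is that of Fay and Herriot \cite{fh}, which has normal errors with known variances. Both requirements become more plausible after a variance stabilizing transformation, but the results must then be carried back to the original scale. Slud and Maiti \cite{sm} studied this step for the logarithm, and Hirose, Ghosh and Ghosh \cite{hgg} for the arc-sin transformation.

Hirose, Ghosh and Oka \cite{hgo} added an affine bias correction to the back transformation, and applied it to point estimators and to confidence intervals. Before back transformation, the EB interval of Cox \cite{cox} and its refinement by Yoshimori and Lahiri \cite{yl} are shorter than the direct interval. Afterwards the comparison also depends on where the intervals are centered. Theorem 4 of \cite{hgo} determines the difference of the lengths up to $O_p(n_i^{-2})$, where $n_i$ is the sample size of the area. This is the main technical result of that paper and the subject of ours.

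The only earlier proof known to us is in Appendix A of \cite{hgo}. It expands the back transformation to third order about the lower EB limit at each of the other three limits. It then multiplies out differences of squares and cubes, cancels terms between the two lengths, compares third derivatives at intermediate points, and moves the base point to the center of the EB interval.

We avoid this calculation by grouping the four limits in two ways. For the quadratic Taylor polynomial, we pair the two limits of each interval. The classical fact that central differences are exact for quadratics gives the formula at once. For the remainder, we pair upper limit with upper limit and lower with lower. The remainder has slope $O_p(n_i^{-1})$ and the paired limits are $O_p(n_i^{-1})$ apart, which gives the error bound.

Section 2 describes the model and the estimators. Section 3 contains the regularity conditions and the complementary result on bias and MSE, which is proved in Appendix A. The length theorem and its whole proof are in Section 4, and do not depend on that result. Section 5 concludes. Coverage probabilities are not treated.

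\section{Empirical Bayes Estimation}

For $j=1,\dots,m$, let $y_j$ be a survey-weighted mean of $n_j$ observations from area $j$, and let $N=\sum_j n_j$. Let $g$ be an increasing transformation that stabilizes the variance function $\sigma^2(\mu)$, that is, $g'(\mu)^2\sigma^2(\mu)=k>0$. In particular $g'>0$. The model is
\begin{equation}\label{model}
g(y_j)=\theta_j+e_j,\qquad \theta_j=x_j^{\top}\beta+u_j,
\end{equation}
where all the $e_j\sim N(0,D_j)$ and $u_j\sim N(0,A)$ are independent, and the $D_j>0$ are known. We write $h=g^{-1}$. Since $g(y_j)$ is normal, $h$ is defined on the whole real line.

Fix the area of interest $i$. Let $\hat A\ge0$ estimate $A$, and let $\hat\beta$ be the least squares estimator with weights $1/(\hat A+D_j)$. With the shrinkage factor $\hat B_i=D_i/(\hat A+D_i)$ and the residual $\hat\xi_i=g(y_i)-x_i^{\top}\hat\beta$, the estimated posterior mean and variance of $\theta_i$ are
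\begin{equation}\label{eb}
\hat\theta_i^{EB}=g(y_i)-\hat B_i\hat\xi_i,\qquad g_{1i}(\hat A)=D_i(1-\hat B_i).
\end{equation}

One crude bound on $\hat\beta$ will suffice. Put $X=(x_1,\dots,x_m)^{\top}$, $\ell_i=x_i^{\top}(X^{\top}X)^{-1}x_i$, $\xi_j=u_j+e_j$, $D^*=\max_jD_j$ and $\omega_j=(\hat A+D^*)/(\hat A+D_j)\ge1$. Then
\begin{equation}\label{proj}
(\hat\xi_i-\xi_i)^2=\{x_i^{\top}(\hat\beta-\beta)\}^2
\le \ell_i\,|X(\hat\beta-\beta)|^2
\le \ell_i\sum_{j=1}^m\omega_j\xi_j^2 .
\end{equation}
The first inequality is Cauchy--Schwarz. The second holds because $\omega_j\ge1$ and $X(\hat\beta-\beta)$ is an orthogonal projection of $(\xi_j)$ in the inner product with weights $\omega_j$.

The corrected back transformation of \cite{hgo} is
\[
\psi_i(x)=c_i\{h(x)-b_iD_i/2\},\qquad c_i=(1+a_iD_i/2)^{-1},
\]
where $a_i$ and $b_i$ are known bounded constants. They are chosen there through the linearity condition $g''(\mu)/g'(\mu)^3=a_i\mu+b_i$. As $h''=-g''(h)/g'(h)^3$, this condition says that
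\begin{equation}\label{ode}
h''=-(a_ih+b_i).
\end{equation}
We assume \eqref{ode} only where we say so.

\begin{remark}
Variance stabilization reads $k(h')^2=\sigma^2(h)$, and differentiation gives $2kh''=(\sigma^2)'(h)$. Hence \eqref{ode} holds if and only if $\sigma^2(\mu)=\gamma_0+\gamma_1\mu+\gamma_2\mu^2$ with $a_i=-\gamma_2/k$ and $b_i=-\gamma_1/(2k)$. This is Theorem 1 of \cite{hgo} with its converse. The natural exponential families with such variance functions were classified by Morris \cite{morris}. Brown, Cai and Zhou \cite[Lemma 1]{bcz} showed that they are exactly the ones for which an affine correction inside $g$ removes the first-order bias.
\end{remark}

\section{Bias and MSE Estimation}

As in the proofs of \cite{hgo}, we let $N\to\infty$ with $m^{-1}=O(N^{-1})$ and $n_i^{-1}=O(N^{-1})$. The function $g$ and the quantities $A$ and $x_i^{\top}\beta$ stay fixed. From the conditions of \cite{hgo} we retain the following.

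\subsection*{The regularity conditions}
\begin{description}
\item[R1] $X$ has full column rank.
\item[R2] $\ell_i=O(m^{-1})$.
\item[R3] $0<A<\infty$, and $D_j=O(n_j^{-1})$ uniformly in $j$. In particular, $D^*=O(1)$.
\item[R4] $g$, and therefore $h$, has three continuous derivatives.
\item[R5] $E(\hat A-A)^4=O(m^{-2})$.
\end{description}

The small area mean is $\mu_i=E(y_i\mid\theta_i)$, and its uncorrected version is $\mu_{i*}=h(\theta_i)$. Their EB estimators are
\[
\hat\mu_i^{EB}=c_i(\tilde\mu_{i*}^{EB}-b_iD_i/2),\qquad
\tilde\mu_{i*}^{EB}=E_Z\,h\Big(\hat\theta_i^{EB}+\sqrt{g_{1i}(\hat A)}\,Z\Big),
\]
where $E_Z$ averages over an independent standard normal $Z$. Write $MSE_i=E(\hat\mu_i^{EB}-\mu_i)^2$ and $MSE_{i*}=E(\tilde\mu_{i*}^{EB}-\mu_{i*})^2$.

To control moments when $\hat A$ is near zero, the next theorem also uses
\begin{equation}\label{bal}
\sum_{j=1}^m D^*/D_j=O(m).
\end{equation}
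This is not listed in \cite{hgo}, but it holds for the stabilized variances $D_j=k\sum_l w_{jl}^2$ of that setting. Indeed, the survey weights $w_{jl}$ sum to one in each area, so $D_j\ge k/n_j$ and the sum is $O(N)=O(m)$. It also holds whenever the $D_j$ have a common order.

\begin{theorem}[cf.\ {\cite[Theorem 2]{hgo}}]\label{mse}
Assume R1--R5, \eqref{ode} and \eqref{bal}. Then
\begin{description}
\item[(i)] $E(\hat\mu_i^{EB}-\mu_i)=c_iE(\tilde\mu_{i*}^{EB}-\mu_{i*})+O(n_i^{-3/2})=O(N^{-1})$;
\item[(ii)] $MSE_i=c_i^2MSE_{i*}+o(N^{-2})$;
\item[(iii)] $E(c_i^2\hat M_{i*})=MSE_i+o(N^{-1})$ whenever $E(\hat M_{i*})=MSE_{i*}+o(N^{-1})$.
\end{description}
\end{theorem}

\noindent See Appendix A for the proof.

\begin{remark}
By (ii), an approximation $M=MSE_{i*}+o(N^{-q})$ with $q=1$ or $2$ gives $MSE_i=c_i^2M+o(N^{-q})$. One line of the statement in \cite{hgo} has the remainder $o(N^{-2})$ already for $q=1$. That line needs $q=2$, as the choice $M=MSE_{i*}+N^{-3/2}$ shows.
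\end{remark}

\section{Length of the Confidence Intervals}

Let $z_{\alpha/2}$ be the upper $\alpha/2$ point of $N(0,1)$. The intervals for $\theta_i$ compared in Theorem 4 and Appendix A of \cite{hgo} are
\[
\hat I_i^{D}=g(y_i)\pm z_{\alpha/2}\sqrt{D_i},\qquad
\hat I_i^{EB}=\hat\theta_i^{EB}\pm z_{\alpha/2}\sqrt{g_{1i}(\hat A)}.
\]
The corresponding intervals for $\mu_i$ are $\psi_i(\hat I_i^{D})$ and $\psi_i(\hat I_i^{EB})$. Denote their lengths by $L_{i;TD}$ and $L_{i;TEB}$. The following theorem requires neither \eqref{ode} nor \eqref{bal}.

\begin{theorem}[{\cite[Theorem 4]{hgo}}]\label{length}
Assume R1--R5. Then
\begin{align*}
L_{i;TD}-L_{i;TEB}=2z_{\alpha/2}\Big[&\Big(\sqrt{D_i}-\sqrt{g_{1i}(\hat A)}\Big)h'(\hat\theta_i^{EB})\\
&+\sqrt{D_i}\,\{g(y_i)-\hat\theta_i^{EB}\}\,h''(\hat\theta_i^{EB})\Big]+O_p(n_i^{-2}).
\end{align*}
The remainder is $O_p(N^{-2})$, and the whole difference is $O_p(N^{-3/2})$.
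\end{theorem}

\begin{proof}
Abbreviate $\hat I_i^D$ as $t\pm s$ and $\hat I_i^{EB}$ as $\hat\theta\pm r$. By R5, $\hat A\to A>0$ in probability, so $\hat B_i=O_p(n_i^{-1})$ and $\max_j\omega_j=O_p(1)$. Since $E\sum_j\xi_j^2=O(m)$, R2 and \eqref{proj} give $\hat\xi_i=O_p(1)$. Thus, by \eqref{eb},
\begin{equation}\label{orders}
s=O(n_i^{-1/2}),\qquad t-\hat\theta=O_p(n_i^{-1}),\qquad 0\le s-r\le s\hat B_i=O_p(n_i^{-3/2}).
\end{equation}
All four limits lie in $J=[\hat\theta-\delta,\hat\theta+\delta]$, where $\delta=s+|t-\hat\theta|=O_p(n_i^{-1/2})$. As $t=O_p(1)$, continuity shows that $h'(\hat\theta)$, $h''(\hat\theta)$ and $K=\max_J|h'''|$ are $O_p(1)$.

The difference of the lengths is $c_i\Delta h$, where
\[
\Delta f=f(t+s)-f(t-s)-f(\hat\theta+r)+f(\hat\theta-r).
\]
Write $h=P+R$, with $P$ the quadratic Taylor polynomial of $h$ at $\hat\theta$. Every quadratic satisfies $P(x+u)-P(x-u)=2uP'(x)$, so
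\[
\Delta P=2sP'(t)-2rP'(\hat\theta)=2(s-r)h'(\hat\theta)+2s(t-\hat\theta)h''(\hat\theta).
\]
This is the leading expression in the theorem, and it is $O_p(n_i^{-3/2})$ by \eqref{orders}.

On $J$ we have $|R'|\le K\delta^2/2$, because $R'(\hat\theta)=R''(\hat\theta)=0$ and $R'''=h'''$. The mean value theorem therefore gives
\begin{align*}
|\Delta R|&\le|R(t+s)-R(\hat\theta+r)|+|R(t-s)-R(\hat\theta-r)|\\
&\le K\delta^2\big(|t-\hat\theta|+s-r\big)=O_p(n_i^{-2}).
\end{align*}
Since $c_i=1+O(n_i^{-1})$ and $n_i^{-1}=O(N^{-1})$, all the assertions follow.
\end{proof}

\begin{remark}
The proof needs only a local bound on $h'''$. The last step in \cite{hgo} needs a rate for the difference between two values of $h'''$, which continuity alone does not supply. The argument above also covers the arc-sin and square root transformations, for which \eqref{model} is a working model. One takes $h(x)=(1+\sin x)/2$ or $h(x)=x^2$ on the whole line, and reads length as the difference of the transformed limits.
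\end{remark}

\begin{remark}
Under \eqref{ode} the lengths have closed forms. The function $f(u)=h(x+u)-h(x-u)$ solves $f''=-a_if$ with $f(0)=0$ and $f'(0)=2h'(x)$. Hence $f(u)=2h'(x)S(u)$, where, with $\kappa=|a_i|^{1/2}$, the function $S(u)$ is $\sin(\kappa u)/\kappa$, $u$ or $\sinh(\kappa u)/\kappa$ according as $a_i>0$, $a_i=0$ or $a_i<0$. In the notation of the proof,
\[
L_{i;TD}=2c_i\,h'(t)S(s),\qquad L_{i;TEB}=2c_i\,h'(\hat\theta)S(r).
\]
Their difference is exactly
\[
2c_i\big[\{S(s)-S(r)\}h'(\hat\theta)+S(s)\{h'(t)-h'(\hat\theta)\}\big].
\]
Now $S'(u)=1+O(u^2)$ and $h'(t)-h'(\hat\theta)=(t-\hat\theta)h''(\hat\theta)+O_p(n_i^{-2})$. So for quadratic variance functions, \eqref{orders} improves the remainder in Theorem \ref{length} to $O_p(n_i^{-5/2})$.
\end{remark}

\section{Final Remarks}

The two terms in Theorem \ref{length} record the two effects of shrinkage: it narrows the interval, and it moves the center to a point where $h$ has a different slope. The model enters the proof only through \eqref{orders} and the bound $t=O_p(1)$. The same expansion therefore holds for any two intervals $t\pm s$ and $\hat\theta\pm r$ with these properties, whether or not the errors are normal.

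\appendix
\def\thesection{Appendix \Alph{section}}

\section{Proof of Theorem \ref{mse}}

We approximate the estimator first and take moments afterwards, as Lyu and Welsh \cite{lw} do for the nested error model with growing area sizes. We drop the index $i$ from $\theta_i$, $e_i$, $D_i$, $\hat B_i$ and $c_i$, write $\|\cdot\|_q$ for the $L^q$ norm, and let $C$ denote constants independent of $N$.

\begin{proof}
Put $T=|\theta|+|e|/\sqrt D+|\hat\xi_i|$. We first check that $E\exp(CT)=O(1)$ for every $C$. Since $\omega_j\le D^*/D_j$, the bound \eqref{proj}, together with R2, R3 and \eqref{bal}, shows that $U=|\hat\xi_i-\xi_i|$ satisfies $U^2\le\sum_j\lambda_jZ_j^2$. Here the $Z_j$ are standard normal, and the nonrandom $\lambda_j\ge0$ have sum at most a constant $\Lambda>0$. Jensen's inequality gives $E\exp\{U^2/(4\Lambda)\}\le\sqrt2$, so $E\exp(CU)=O(1)$. The variables $\theta$, $e/\sqrt D$ and $\xi_i$ are normal with bounded means and variances, and the claim follows from H\"older's inequality.

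By \eqref{ode}, $h$ and its first three derivatives are bounded in absolute value by $C\exp(C|x|)$. We have $\tilde\mu_{i*}^{EB}=E_Zh(\theta+v)$, where $v=e-\hat B\hat\xi_i+\{D(1-\hat B)\}^{1/2}Z$ satisfies
\[
|v|\le C(T+|Z|),\qquad v^2\le3(D+\hat B)(T^2+Z^2).
\]
A first-order Taylor expansion at $\theta$, averaged over $Z$, thus yields
\begin{equation}\label{lin}
\tilde\mu_{i*}^{EB}-\mu_{i*}=h'(\theta)e+Q,\qquad |Q|\le C(D+\hat B)\exp(CT).
\end{equation}
Now $\hat B\le2D/A+\mathbf 1\{\hat A<A/2\}$, and $\Pr(\hat A<A/2)=O(m^{-2})$ by R5. Hence H\"older's inequality gives
\[
\|Q\|_1\le C\|D+\hat B\|_2=O(N^{-1}),\qquad
\|Q\|_2\le C\|D+\hat B\|_3=O(N^{-2/3}).
\]

Next let $\rho=\mu_i-\psi_i(\theta)$, a function of $\theta$ alone. By Taylor's theorem, $\mu_i=E\{h(\theta+e)\mid\theta\}$ differs from $h(\theta)+Dh''(\theta)/2$ by at most $CD^{3/2}\exp(C|\theta|)$. By \eqref{ode}, $\psi_i(\theta)=h(\theta)+cDh''(\theta)/2$. As $c=1+O(D)$, we get $\|\rho\|_2=O(n_i^{-3/2})$.

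Finally, $\hat\mu_i^{EB}-\mu_i=c(\tilde\mu_{i*}^{EB}-\mu_{i*})-\rho$. Since $e$ is centered and independent of $\theta$, the term $h'(\theta)e$ in \eqref{lin} has mean zero and is orthogonal to $\rho$. Taking means gives (i). Taking second moments gives
\[
MSE_i-c^2MSE_{i*}=-2cE(Q\rho)+E\rho^2=O(N^{-13/6}),
\]
which proves (ii). Part (iii) follows from (ii) because $c$ is bounded.
\end{proof}

\begin{thebibliography}{9}

\bibitem{bcz}
Brown, L. D., Cai, T. T., and Zhou, H. H.
Nonparametric regression in exponential families.
{\it Annals of Statistics 38} (2010), 2005--2046.

\bibitem{cox}
Cox, D. R.
Prediction intervals and empirical Bayes confidence intervals.
In {\it Perspectives in Probability and Statistics}, J. Gani, Ed. Academic Press, 1975, 47--55.

\bibitem{fh}
Fay, R. E., and Herriot, R. A.
Estimates of income for small places: an application of James--Stein procedures to census data.
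{\it Journal of the American Statistical Association 74} (1979), 269--277.

\bibitem{hgg}
Hirose, M. Y., Ghosh, M., and Ghosh, T.
Arc-sin transformation for binomial sample proportions in small area estimation.
{\it Statistica Sinica 33} (2023), 705--727.

\bibitem{hgo}
Hirose, M. Y., Ghosh, M., and Oka, M.
Bias corrected variance stabilizing transformation for small area estimation.
arXiv:2507.04583 (2025).

\bibitem{lw}
Lyu, Z., and Welsh, A. H.
Small area estimation using EBLUPs under the nested error regression model.
arXiv:2210.09502 (2022).

\bibitem{morris}
Morris, C. N.
Natural exponential families with quadratic variance functions.
{\it Annals of Statistics 10} (1982), 65--80.

\bibitem{sm}
Slud, E. V., and Maiti, T.
Mean-squared error estimation in transformed Fay--Herriot models.
{\it Journal of the Royal Statistical Society, Series B 68} (2006), 239--257.

\bibitem{yl}
Yoshimori, M., and Lahiri, P.
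A second-order efficient empirical Bayes confidence interval.
{\it Annals of Statistics 42} (2014), 1233--1261.

\end{thebibliography}

\end{document}
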